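\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cd}{{\cal D}}
\newcommand{\ch}{{\cal H}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\cond}{\,|\,}
\newcommand{\Tinf}{T_{2\rightarrow 1}^\infty}
\newcommand{\fbar}{\bar{f}}
\newcommand{\Ubar}{\bar{U}}

\title{Sharp Bounds on Total Transfer Entropy in Stationary Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Newton's {\em Transfer Entropy} measures what the past of a source process reveals about a
whole segment of the future of a target process. We ask how large it can be in a stationary
diffusion with a constant, non-singular diffusion matrix, when history and horizon are both
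infinite. In a Gaussian diffusion it is less than $\frac{n_2}{2}\log\frac{2}{1-\rho}$, where
$n_2$ is the dimension of the source and $\rho$ is the irreversible fraction of the drift.
Under detailed balance this is half a bit per dimension. The bound is sharp if $\rho=0$, or if
the target has dimension at least $n_2$. It does not survive nonlinearity: for a scalar source
and a planar target, the transfer entropy is unbounded over convex potentials whose Hessians
are within any prescribed relative error of a constant matrix. For nonlinear diffusions with
unit noise and drift of linear growth, we find the largest possible growth in terms of the
product, $\Lambda$, of the root-mean-square values of state and drift. It is
$(\half+o(1))n_2\log\Lambda$ under detailed balance. Without detailed balance it is twice as
large, provided that the target has dimension at least two.

Keywords: Detailed Balance, Diffusions, Nonlinear Filtering, Smoothing, Time Reversal,
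Transfer Entropy.

2020 MSC: 60J60 62B10 82C31 93E11 93E14 94A17
\end{abstract}

\section{Introduction} \label{se:intro}

{\em Transfer Entropy} was introduced in \cite{schr1} to quantify the help that one time
series gives in predicting another. In \cite{newt1}, Newton defines a continuous-time version
for a diffusion process $X$ comprising a {\em target} $X_1(t)\in\R^{n_1}$ and a {\em source}
$X_2(t)\in\R^{n_2}$:
\begin{equation}
T_{2\rightarrow 1}(s,t) = I(X_2(0,s);X_1(s,t)\cond X_1(0,s)), \label{eq:tedef}
\end{equation}
where $X_i(s,t)$ is the path of $X_i$ on $[s,t]$. He evaluates it for Gaussian diffusions by
means of a Riccati equation, and remarks that many of his results have nonlinear counterparts.

The slope of (\ref{eq:tedef}) at $t=s$ is a rate of information flow, and can be multiplied by
any factor by speeding up time. The level at which (\ref{eq:tedef}) saturates is unaffected by
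such changes. For a stationary process $(X(t),t\in\R)$, we call
\begin{equation}
\Tinf = I(X_2(0);X_1(0,\infty)\cond X_1(-\infty,0)) \label{eq:total}
\end{equation}
the {\em total transfer entropy}. In all cases considered here it is the limit of
$T_{2\rightarrow 1}(s,s+u)$ as $s,u\rightarrow\infty$.

This paper finds how large $\Tinf$ can be when the diffusion matrix is constant and
non-singular. The answer depends on whether $X$ is Gaussian, and on whether it satisfies
{\em detailed balance}, by which we mean that $(X(-t),t\in\R)$ has the same law as $X$.
Section \ref{se:gauss} applies the Riccati equation of \cite{newt1} in both directions of time,
and shows that Gaussian diffusions satisfy
\begin{equation}
\Tinf < \frac{n_2}{2}\log\frac{2}{1-\rho}, \label{eq:gaussbnd}
\end{equation}
where $\rho\in[0,1)$ is the irreversible fraction of the drift, defined in (\ref{eq:rho}).
However strong the coupling, a Gaussian system in detailed balance transfers less than half a
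bit per source dimension. The bound is best possible if $\rho=0$ or $n_1\ge n_2$.

Section \ref{se:nonlin} determines what remains of this for the equation $dX=f(X)dt+dW$, with
$f$ locally Lipschitz and of linear growth. Let
\begin{equation}
\Lambda = \big(\E|X(0)|^2\;\E|f(X(0))|^2\big)^{1/2}. \label{eq:Lambda}
\end{equation}
This is the ratio of the size of the system to the length at which drift overtakes diffusion.
We prove that
\[
\Tinf \le n_2\log\frac{e\Lambda}{n_2}\ \text{ in general}, \qquad
\Tinf \le \frac{n_2}{2}\log\frac{2e\Lambda}{n_2}\ \text{ under detailed balance}.
\]
Our main result, Proposition \ref{pr:main}, supplies matching lower bounds. The coefficient of
$\log\Lambda$ in the second inequality is optimal in all dimensions, and that in the first is
optimal if $n_1\ge 2$. For such targets, therefore, detailed balance exactly halves the leading
term. In particular, a planar gradient diffusion can transfer any amount of information from
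one coordinate to the other. With one further target coordinate, this remains true of convex
potentials whose Hessians are arbitrarily close, in relative terms, to a constant diagonal
matrix (Proposition \ref{pr:convex}).

Continuous-time transfer entropy has been developed further in \cite{sppl1} and \cite{coed1},
and computed for Langevin systems in \cite{crst1} and \cite{bwss1}. These papers are mainly
concerned with rates and their time integrals. Transfer entropy at a fixed lag, in systems with
detailed balance, is studied in \cite{dbhl1}. For discrete hidden Markov models, the quantity
(\ref{eq:total}) appears in \cite{cejm1} under the name ``oracular information''. It is also the
entropy that a smoother removes from a filter. It is a textbook fact that smoothing can at best
halve the steady-state error variance of a scalar Ornstein-Uhlenbeck signal in white noise
(chapter 5 of \cite{gelb1}), and (\ref{eq:gaussbnd}) can be seen as an extension of that fact to
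multidimensional, irreversible systems with feedback. Relations between the {\em mean-square}
errors of filters and smoothers for non-Gaussian signals are developed in \cite{gusv1} and
\cite{vwcs1}. We know of no earlier sharp bounds on (\ref{eq:total}) for the classes of
diffusions treated here. Our proofs borrow three classical ideas: the two-filter smoothing
formula \cite{mayn1,frpo1}, the fact that orthogonal signals achieve the capacity of the
wideband Gaussian channel \cite{gall1}, and the generation of independent Brownian motions by
rapidly oscillating integrands.

We use the chain rule, the data processing inequality, and the continuity of mutual information
along increasing $\sigma$-algebras, all of which can be found in \cite{pins1}. We also need the
following standard properties of the Kullback-Leibler divergence, $\cd$.
\begin{enumerate}
\item[(D1)] $I(A;B\cond C)\le\E\,\cd(P_{B|A,C}\cond Q_{B|C})$ for any kernel $Q_{B|C}$.
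\item[(D2)] Let $P$ and $Q$ be the laws, on a bounded time interval, of diffusions with unit
  noise and locally Lipschitz drifts $f$ and $\fbar$ of linear growth. Then $\cd(P\cond Q)$ is
  the divergence of the initial laws plus $\half\E_P\int|f-\fbar|^2dt$. (This is a consequence
  of Girsanov's theorem \cite{lish1}.)
\item[(D3)] On a Polish space, $\cd$ is jointly lower semicontinuous with respect to weak
  convergence \cite{duel1}.
\end{enumerate}

For $0\le s,u\le\infty$, let $\iota(s,u)=I(X_2(0);X_1(-s,u)\cond X_1(0))$. We shall see that
$\iota(0,\infty)<\infty$. Stationarity, the Markov property and the chain rule then give
\begin{eqnarray}
T_{2\rightarrow 1}(s,s+u)
  & = & I(X_2(0);X_1(0,u)\cond X_1(-s,0)) \nonumber \\
  & = & \iota(0,u) - I(X_1(-s,0);X_1(0,u)\cond X_1(0)). \label{eq:split}
\end{eqnarray}
Both terms in (\ref{eq:split}) increase to their values at $s=u=\infty$. This justifies the
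description of $\Tinf$ as a limit, and shows that $\Tinf\le\iota(0,\infty)$.

Our notation is as follows:
\begin{itemize}
\item $n=n_1+n_2$, $e_2=\begin{bmatrix}0 & I_{n_2}\end{bmatrix}$, and $b_{ij}$ ($i,j=1,2$) are
  the blocks of an $n\times n$ matrix $b$;
\item a prime on a matrix denotes transposition, and symmetric matrices are ordered as quadratic
  forms;
\item $H$ is the entropy of a discrete random variable, and logarithms are natural;
\item $C_b^\infty$ is the class of smooth functions that are bounded, together with each of
  their derivatives.
\end{itemize}

\section{Gaussian Processes} \label{se:gauss}

Throughout this section we make the following assumption.
\begin{enumerate}
\item[(A1)] $X$ is the stationary solution of $dX=bXdt+a^{1/2}dW$, where $W$ is a standard
  Brownian motion, $a$ is positive definite, and the eigenvalues of $b$ have negative real parts.
\end{enumerate}
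Let $v$ be the covariance matrix of $X(0)$. The time-reversed process also satisfies (A1), with
$b^+:=b$ replaced by $b^-:=vb^\prime v^{-1}$. The irreversible part of the drift is
$\half(b^+-b^-)x$, and we define
\begin{equation}
\rho = \max_{x\neq 0}\frac{|a^{-1/2}(b^+-b^-)x|}{2\,|a^{-1/2}bx|}. \label{eq:rho}
\end{equation}
Detailed balance holds if and only if $\rho=0$.

\subsection{A Two-Filter Representation} \label{se:twofilt}

Neither $\Tinf$ nor $\rho$ changes if $X$ is multiplied by a non-singular, block
lower-triangular matrix, and so we may assume that $a=I_n$. Let $p=v^{-1}$ and $w=-I_n-2bv$.
The Lyapunov equation, $bv+vb^\prime+I_n=0$, shows that $w$ is antisymmetric, and that
\begin{equation}
b^\pm = -\half(I_n\pm w)p, \qquad |b^+x|=|b^-x|, \qquad
\rho = \frac{\|w\|}{\sqrt{1+\|w\|^2}} < 1, \label{eq:bpm}
\end{equation}
where $\|w\|$ is the operator norm. Conversely, any positive-definite $p$ and antisymmetric $w$
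define in this way a process satisfying (A1).

Let $q^+$ and $q^-$ be the conditional covariance matrices of $X_2(0)$, given $X_1(-\infty,0)$
and $X_1(0,\infty)$, respectively.

\begin{proposition} \label{pr:twofilt}
If (A1) holds with $a=I_n$, then $q^\pm$ are non-singular, the matrices
$m^\pm:=(q^\pm)^{-1}-\half p_{22}$ are positive definite, and
\begin{equation}
\Tinf = \half\log\frac{\det(m^++m^-)}{\det(m^++\half p_{22})}. \label{eq:Tdet}
\end{equation}
Furthermore, for any $x\in\R^{n_2}$,
\begin{equation}
\big|m^\pm x \mp \tfrac12 e_2wpe_2^\prime x\big| = |be_2^\prime x|. \label{eq:norms}
\end{equation}
\end{proposition}

\begin{proof}
According to Proposition 2.1 of \cite{newt1}, the conditional covariance matrix, $q(t)$, of
$X_2(t)$ given $X_1(0,t)$ satisfies
\[
\dot{q} = b_{22}q+qb_{22}^\prime+I_{n_2}-qb_{12}^\prime b_{12}q.
\]
By stationarity, $q(t)$ decreases from $p_{22}^{-1}$ to $q^+$, which is therefore an equilibrium
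of this equation. The same applies to the reversed process, and so
\begin{equation}
b_{22}^\pm q^\pm+q^\pm(b_{22}^\pm)^\prime+I_{n_2}
  = q^\pm(b_{12}^\pm)^\prime b_{12}^\pm q^\pm. \label{eq:are}
\end{equation}
If $q^\pm x=0$ then (\ref{eq:are}) gives $|x|^2=0$. Thus $q^\pm$ is non-singular, and
$m^\pm\ge\half p_{22}>0$. Multiplying (\ref{eq:are}) on both sides by $(q^\pm)^{-1}$, and
completing the square, we obtain
\[
\big|((q^\pm)^{-1}+b_{22}^\pm)x\big|^2 = |b_{12}^\pm x|^2+|b_{22}^\pm x|^2
  = |b^\pm e_2^\prime x|^2.
\]
In view of (\ref{eq:bpm}), this is (\ref{eq:norms}).

The past and future of $X_1$ are independent given $X(0)$. By Bayes' formula, the inverse of the
conditional covariance matrix of $X_2(0)$, given both, is
\[
(q^+)^{-1}+(q^-)^{-1}-p_{22} = m^++m^-.
\]
(Apply the formula to finitely many samples of $X_1$, and then increase the sampling set to a
dense one.) Now $\Tinf$ is the difference between the two conditional Gaussian entropies, which
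is (\ref{eq:Tdet}). We note also that
$\iota(0,\infty)=-\half\log\det(p_{22}q^-)<\infty$.
\end{proof}

\subsection{The Half-Bit Bound} \label{se:halfbit}

\begin{proposition} \label{pr:gauss}
If (A1) holds then so does (\ref{eq:gaussbnd}). If $\rho=0$ or $n_1\ge n_2$, then the right-hand
side of (\ref{eq:gaussbnd}) is the supremum of $\Tinf$ over all processes satisfying (A1) with
the given values of $n_1$, $n_2$ and $\rho$.
\end{proposition}

\begin{proof}
By the definition of $\rho$, $|\half e_2wpe_2^\prime x|\le\rho|be_2^\prime x|$. It follows from
(\ref{eq:norms}) that
\[
|m^-x| \le (1+\rho)|be_2^\prime x| \le \frac{1+\rho}{1-\rho}\,|m^+x| \quad\text{for all }x.
\]
Since the square root is operator monotone, $m^-\le\frac{1+\rho}{1-\rho}m^+$. Therefore
\[
m^++m^- \le \frac{2}{1-\rho}\,m^+ < \frac{2}{1-\rho}\big(m^++\tfrac12 p_{22}\big),
\]
and (\ref{eq:gaussbnd}) follows from (\ref{eq:Tdet}).

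For sharpness, suppose first that $n_1=n_2=1$, and let
\[
p = \begin{bmatrix} 2/\epsilon & 1 \\ 1 & \epsilon \end{bmatrix}, \qquad
w = \begin{bmatrix} 0 & \kappa \\ -\kappa & 0 \end{bmatrix}, \qquad
\kappa = \frac{\rho}{\sqrt{1-\rho^2}}.
\]
The positive solutions of (\ref{eq:norms}) are $m^\pm=\half(r\mp\kappa)$, where
$r=\sqrt{(1+\kappa^2)(1+\epsilon^2)}$. So
\[
\Tinf = \half\log\frac{2r}{r-\kappa+\epsilon} \rightarrow \half\log\frac{2}{1-\rho}
\quad\text{as }\epsilon\downarrow 0.
\]
Taking $n_2$ independent copies, and adjoining independent scalar Ornstein-Uhlenbeck processes
to the target, we cover the case $n_1\ge n_2$.

If $\rho=0$ then (\ref{eq:norms}) gives $m^\pm=\half g$, where $g=(p_{22}^2+p_{21}p_{12})^{1/2}$,
and so
\begin{equation}
\Tinf = \frac{n_2}{2}\log 2-\half\log\det(I_{n_2}+g^{-1}p_{22})
  \ge \frac{n_2}{2}\log 2-\half\tr(g^{-1}p_{22}). \label{eq:closed}
\end{equation}
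It suffices to treat $n_1=1$. Let $p_{11}=n_2+1$, let $p_{21}$ have entries $\epsilon^i$, and let
$p_{22}$ be diagonal with entries $\epsilon^{2i}$ ($1\le i\le n_2$). The Schur complement of
$p_{22}$ is 1, and so $p>0$. The identity
$g^{-1}=\frac{2}{\pi}\int_0^\infty(g^2+z^2I_{n_2})^{-1}dz$, the Sherman-Morrison formula and the
substitution $z=\epsilon^{2i}u$ show that
\[
(g^{-1}p_{22})_{ii}
  = \frac{2}{\pi}\int_0^\infty\Big(1-\frac{s_i}{1+\sum_j s_j}\Big)\frac{du}{1+u^2},
  \quad\text{where } s_j=\frac{\epsilon^{2j}}{\epsilon^{4j}+\epsilon^{4i}u^2}.
\]
For each $u>0$, $s_i\rightarrow\infty$ and $s_j/s_i=O(\epsilon^{2|i-j|})$ as
$\epsilon\downarrow 0$. The trace in (\ref{eq:closed}) thus tends to zero, by dominated
convergence.
\end{proof}

\begin{remark}
Inequality (\ref{eq:gaussbnd}) is equally a lower bound on irreversibility:
$\rho>1-2\exp(-2\Tinf/n_2)$. The conditioning on the history of the target is essential. In the
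first example of the proof, with $\rho=0$, $T_{2\rightarrow 1}(0,\infty)=\iota(0,\infty)$ is
equal to $\half\log((r+\epsilon)/2\epsilon)$, which is unbounded.
\end{remark}

\section{Processes with Nonlinear Dynamics} \label{se:nonlin}

We now replace (A1) by the following assumption, and define $\Lambda$ by (\ref{eq:Lambda}).
\begin{enumerate}
\item[(A2)] $X$ is a stationary solution of $dX=f(X)dt+dW$, where $f:\R^n\rightarrow\R^n$ is
  locally Lipschitz and of linear growth, and $\E|X(0)|^2<\infty$.
\end{enumerate}
Detailed balance holds, in particular, for {\em gradient diffusions}, in which
$f=-\half\nabla U$ and $X(0)$ has a density proportional to $e^{-U}$.

\subsection{Upper Bounds} \label{se:upper}

\begin{proposition} \label{pr:upper}
If (A2) holds, then:
\begin{enumerate}
\item[(i)] $\Tinf\le\iota(0,\infty)\le n_2\log(e\Lambda/n_2)$;
\item[(ii)] under detailed balance,
  $\Tinf\le\half\iota(\infty,\infty)\le\frac{n_2}{2}\log(2e\Lambda/n_2)$.
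\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Phi=\E|f(X(0))|^2$, which is positive since $X$ is stationary, let $\sigma=\E|X(0)|^2/n_2$,
and let $\varphi_\delta$ be the $N(0,\delta I_{n_2})$ density. By the Markov property,
$\iota(0,\infty)\le I(X_2(0);B\cond X_1(0))$, where $B=(X_1(0,\delta),X_2(\delta))$.

Let $P^0$ be the law that $B$ would have, given $X(0)$, if $f$ were zero. By (D2) and data
processing, $\E\,\cd(P_{B|X(0)}\cond P^0)\le\delta\Phi/2$. We apply (D1) with the kernel $Q$
under which $X_1(0,\delta)$ is a Brownian path from $X_1(0)$, and $X_2(\delta)$ is independent of
it, with density $\varphi_\sigma$. This gives
\[
\iota(0,\infty)
  \le \frac{\delta\Phi}{2}
      +\E\log\frac{\varphi_\delta(X_2(\delta)-X_2(0))}{\varphi_\sigma(X_2(\delta))}
  \le \frac{\delta\Phi}{2}+\frac{n_2}{2}\log\frac{\sigma}{\delta}+\frac{n_2}{2}.
\]
The choice $\delta=n_2/\Phi$ proves part (i).

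Under detailed balance, $\Tinf\le\iota(0,\infty)=\iota(\infty,0)$. By the chain rule,
$\Tinf+\iota(\infty,0)=\iota(\infty,\infty)$, and so $2\Tinf\le\iota(\infty,\infty)$. We now
repeat the argument above with $B=(X_1(-\delta,\delta),X_2(\delta),X_2(-\delta))$. Given $X(0)$,
the forward and backward paths are independent solutions of the same equation, and so the mean
divergence from the driftless law is at most $\delta\Phi$. Under $Q$, let $X_1$ be a two-sided
Brownian path, and let $X_2(\delta)$ and $X_2(-\delta)-X_2(\delta)$ be independent of it and of
each other, with densities $\varphi_\sigma$ and $\varphi_{2\delta}$. Since
\[
\frac{\varphi_\delta(x)\varphi_\delta(z)}{\varphi_{2\delta}(x-z)}
  = \varphi_{\delta/2}\Big(\frac{x+z}{2}\Big) \le (\pi\delta)^{-n_2/2},
\]
we find that $\iota(\infty,\infty)\le\delta\Phi+\frac{n_2}{2}\log(2\sigma/\delta)+\frac{n_2}{2}$.
The choice $\delta=n_2/(2\Phi)$ proves part (ii).
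\end{proof}

To approach the bound in part (ii), the past and future of the target must each reveal half the
digits of $X_2(0)$, up to resolution $1/\Lambda$, and together they must reveal all of them. This
has to happen even though they are, given $X(0)$, independent samples from the same distribution.
We first arrange it in a filtering problem with many observation channels, and then fit those
channels into a single coordinate of the target.

\subsection{An Auxiliary Filtering Problem} \label{se:filter}

In this section $d=n_2$, $N$ is a large integer, and $L=\log N$. Complex vectors are regarded as
real vectors of twice the length, with real inner product $\langle\cdot,\cdot\rangle$. For
$x\in\R^d$, let
\[
\xi(x) = \big(e^{iNx_j}\big)_{1\le j\le d} \quad\text{and}\quad
\psi(x) = N^{-d/2}\big(e^{i\langle k,x\rangle}\big)_{k\in\{1,\ldots,N\}^d}.
\]
Let $S$ be the stationary Ornstein-Uhlenbeck process in $\R^d$ with drift $-S$ and unit noise.
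For continuous gains $\alpha,\beta:[-t,t]\rightarrow\R$, let $Y=(Y^1,Y^2)$ satisfy $Y(-t)=0$ and
\begin{eqnarray}
dY^1 & = & NL^2\,\alpha(s)\,\xi(S)\,ds+dB^1 \nonumber \\
           [-1.5ex] \label{eq:obs} \\ [-1.5ex]
dY^2 & = & \sqrt{2dL}\,\beta(s)\,\psi(S)\,ds+dB^2, \nonumber
\end{eqnarray}
where $(B^1,B^2)$ is a standard Brownian motion, started at time $-t$ and independent of $S$.

The first channel is strong enough to follow the increments of $S$, but cannot distinguish
between positions that differ by multiples of $2\pi/N$. The second transmits the missing multiple
by means of nearly orthogonal signals. When both are switched off, knowledge of this multiple is
lost. We make the following assumption on the gains, for some $0\le\theta<1$.
\begin{enumerate}
\item[(A3)] $\alpha=1$ on a closed interval $J\subset[-t,t]$, for which $0\in J$ and
  $\int_J\beta^2ds>1$. Also, $\alpha=\beta=0$ on an interval $[-u_2,-u_1]$, for which
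  $0<u_1<u_2\le t$ and $\int_{-u_1}^0\beta^2ds\le\theta$.
\end{enumerate}

\begin{proposition} \label{pr:gains}
If (A3) holds, then
\[
\liminf_{N\rightarrow\infty}L^{-1}I(S(0);Y(0,t)\cond Y(-t,0),S(-t)) \ge (1-\theta)d.
\]
\end{proposition}

\begin{proof}
Write $S(0)=2\pi(Z+V)/N$ modulo $2\pi\Z^d$, where $Z\in\{0,\ldots,N-1\}^d$ and $V\in[0,1)^d$.
The mutual information in question is at least
\[
H(Z\cond Y(-t,0),S(-t))-H(Z\cond Y(-t,t)).
\]
We show that the first term is at least $(1-\theta)dL-O(1)$, and that the second is $o(L)$.

Let $D(s)=S(s)-S(0)$. Given $S(-t,-u_2)$ and $D(-u_1,0)$, $S(0)$ is Gaussian, with a non-random
covariance matrix that does not depend on $N$. This matrix is non-singular. Indeed, given
$S(-t,-u_2)$, the law of $S(-u_2,0)$ is equivalent to Wiener measure, under which $S(-u_1)$ has a
density and is independent of $D(-u_1,0)$. The conditional density of $S(0)$ modulo $2\pi\Z^d$
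therefore lies between two positive constants. Let $\ch$ be the $\sigma$-algebra generated by
\[
S(-t,-u_2),\quad D(-u_1,0),\quad V,\quad B^1 \quad\text{and}\quad B^2(-t,-u_1).
\]
Each value of $Z$ has $\ch$-conditional probability $O(N^{-d})$, and so
$H(Z\cond\ch)\ge dL-O(1)$. Now $\xi(S(s))$ is a function of $V$ and $D(s)$, and both gains vanish
on $[-u_2,-u_1]$. So $S(-t)$, $Y^1(-t,0)$ and $Y^2(-t,-u_1)$ are all $\ch$-measurable. Since
$|\psi|=1$, (D1) with Wiener measure as the kernel gives
\[
I(Z;Y^2(-u_1,0)\cond\ch) \le I(S;Y^2(-u_1,0)\cond\ch)
  \le dL\int_{-u_1}^0\beta^2ds \le \theta dL.
\]
This proves the bound on the first term.

For the second, we begin by estimating $D$ on $J$. Divide $J$ into equal intervals of length
$\delta\sim(NL)^{-2}$. The increment of $Y^1_j/(NL^2\delta)$ over one of these is the average of
$e^{iNS_j}$ over the interval, plus a Gaussian error with standard deviation $O(1/L)$. There are
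$O(N^2L^2)$ intervals, and so the largest error is $O(L^{-1/2})$ in probability. By L\'{e}vy's
modulus of continuity, so is the largest oscillation of $NS_j$ over two adjacent intervals.
Choose the arguments of these complex increments so that successive ones differ by at most $\pi$.
With probability tending to one, they then approximate $NS_j$ uniformly on $J$, up to a single
additive multiple of $2\pi$. Subtracting the value at time 0, and dividing by $N$, we obtain a
step function $\hat{D}$, determined by $Y^1$, for which
\begin{equation}
N\sup_{s\in J}|\hat{D}(s)-D(s)| \rightarrow 0 \quad\text{in probability}. \label{eq:track}
\end{equation}

Let $\|x\|$ be the distance from $x$ to $2\pi\Z^d$ in the maximum norm. Then
$\langle\psi(x),\psi(z)\rangle=K(x-z)$, where $K(x)=N^{-d}\sum_k\cos\langle k,x\rangle$ satisfies
\begin{equation}
K(x) \ge 1-dN\|x\| \quad\text{and}\quad |K(x)| \le \frac{\pi}{N\|x\|}. \label{eq:kernel}
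\end{equation}
(The second inequality comes from summing a geometric series.) Let $\Gamma$ be a grid in
$[0,2\pi)^d$ with mesh of order $1/(NL)$, let $q=\int_J\beta^2ds>1$ and, for $z\in\Gamma$, let
\[
\Sigma(z) = q^{-1/2}\int_J\beta(s)\big\langle\psi(z+\hat{D}(s)),dY^2(s)\big\rangle.
\]
Given $(S,Y^1)$, $\Sigma(z)$ is Gaussian with variance 1 and mean
\[
\mu(z) = \sqrt{2dL/q}\int_J\beta(s)^2K\big(z-S(0)+\hat{D}(s)-D(s)\big)\,ds.
\]
It follows from (\ref{eq:track}) and (\ref{eq:kernel}) that
$\Sigma(z_0)/\sqrt{2dLq}\rightarrow 1$ in probability, where $z_0\in\Gamma$ minimises
$\|z-S(0)\|$. They also show that $\mu(z)\rightarrow 0$ in probability, uniformly over those $z$
for which $\|z-S(0)\|\ge L/N$. For any $1<\tilde{q}<q$, the probability that $\Sigma(z)-\mu(z)$
exceeds $\sqrt{2dL\tilde{q}}$ for some $z\in\Gamma$ is at most $|\Gamma|N^{-d\tilde{q}}$, which
tends to zero. So, with probability tending to one, the maximiser $\hat{z}$ of $\Sigma$ satisfies
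$\|\hat{z}-S(0)\|<L/N$. This confines $Z$ to a list of $O(L^d)$ values determined by $Y$, and
Fano's inequality gives $H(Z\cond Y(-t,t))\le O(\log L)+o(1)\,dL=o(L)$.
\end{proof}

To obtain a stationary problem, we let the gains be functions of a ``clock'' process. Let
$\Theta$ be the stationary diffusion in $\R^m$ with drift $-\Theta+\Omega\Theta$ and unit noise,
where $\Omega$ is an antisymmetric matrix. For a vector-valued $h\in C_b^\infty(\R^{m+d})$, let
\begin{equation}
Y(s) = \int_{-t}^s h(\Theta(r),S(r))\,dr+B(s), \label{eq:hobs}
\end{equation}
where $B$ is a standard Brownian motion started at time $-t$, and $\Theta$, $S$ and $B$ are
independent. Let
\[
T(h) = I(S(0);Y(0,t)\cond Y(-t,0),S(-t),\Theta(-t,t)).
\]

\begin{proposition} \label{pr:clock}
Let $0<\eta<\half$. In each of the following cases there exist $t$ and $\Omega$, not depending on
$N$, and functions $h_N\in C_b^\infty$ with $\sup|h_N|=O(NL^2)$, for which the stated inequality
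holds:
\begin{enumerate}
\item[(i)] $m=1$ (so that $\Omega=0$), and $\liminf_N L^{-1}T(h_N)\ge(1-\eta)(\half-\eta)d$;
\item[(ii)] $m=2$, and $\liminf_N L^{-1}T(h_N)\ge(1-\eta)d$.
\end{enumerate}
\end{proposition}

\begin{proof}
We take $h_N(\vartheta,x)=\big(NL^2\bar\alpha(\vartheta)\xi(x),
\sqrt{2dL}\,\bar\beta(\vartheta)\psi(x)\big)$, where $\bar\alpha,\bar\beta\in C_b^\infty$ do not
depend on $N$. Given $\Theta$, (\ref{eq:hobs}) is (\ref{eq:obs}) with $\alpha=\bar\alpha(\Theta)$
and $\beta=\bar\beta(\Theta)$. By Proposition \ref{pr:gains} and Fatou's lemma, it suffices to
ensure that (A3) holds with probability at least $1-\eta$, with $\theta=\half+\eta$ in case (i)
and $\theta=0$ in case (ii). Let $\zeta:\R\rightarrow[0,1]$ be smooth, with $\zeta(u)=0$ for
$|u|\le\half$, and $\zeta(u)=1$ for $|u|\ge 1$.

In case (i), for small $\ell>0$, let
\[
\bar\alpha(\vartheta) = \zeta(\vartheta/\ell) \quad\text{and}\quad
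\bar\beta(\vartheta)
  = \Big(\frac{1+\eta}{4\log(1/\ell)}\Big)^{1/2}\,\frac{\zeta(\vartheta/\ell)}{|\vartheta|}.
\]
Let $\tau_\ell^\pm=\inf\{s\ge 0:|\Theta(\pm s)|\le\ell\}$, and
$Q_\ell^\pm=\int_0^{\tau_\ell^\pm}\Theta(\pm s)^{-2}ds$. The times $\tau_0^\pm$ are almost surely
positive and finite. For $s<\tau_0^+$, It\^{o}'s rule gives
\[
\log|\Theta(s)/\Theta(0)| = M(s)-\half[M](s)-s,
\]
where $M$ is a continuous local martingale on $[0,\tau_0^+)$, with
$[M](s)=\int_0^s\Theta^{-2}dr$. As $s\uparrow\tau_0^+$ the left-hand side tends to $-\infty$.
Hence $[M](s)\rightarrow\infty$ (otherwise $M$ would converge), and so
$M(s)/[M](s)\rightarrow 0$. Since $\Theta$ is reversible, we conclude that
\[
\frac{Q_\ell^\pm}{2\log(1/\ell)} \rightarrow 1 \quad\text{almost surely, as }\ell\downarrow 0.
\]
Let $J=[-\tau_\ell^-,\tau_\ell^+]$ and $u_1=\tau_{\ell/4}^-$. If $|\Theta(0)|>\ell$ then
$\alpha=1$ on $J$ and, by continuity, both gains vanish on some interval $[-u_2,-u_1]$. Moreover,
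as $\ell\downarrow 0$,
\[
\int_J\beta^2ds = \frac{(1+\eta)(Q_\ell^++Q_\ell^-)}{4\log(1/\ell)} \rightarrow 1+\eta, \qquad
\int_{-u_1}^0\beta^2ds \le \frac{(1+\eta)Q_{\ell/4}^-}{4\log(1/\ell)}
  \rightarrow \frac{1+\eta}{2}.
\]
It remains to choose $t$ so that $\max\{\tau_0^+,\tau_0^-\}<t$ with probability greater than
$1-\eta$, and then to choose $\ell$ sufficiently small.

In case (ii) we identify $\R^2$ with the complex plane, and let $\Omega$ be multiplication by
$i\nu$, where $\nu>0$. Then $\Theta(s)=e^{i\nu s}\tilde\Theta(s)$, where the law of
$\tilde\Theta$ does not depend on $\nu$. Choose $\ell>0$ so that $|{\rm Im}\,\Theta(0)|>2\ell$
with probability greater than $1-\eta$, and let
\[
O = \{\vartheta:\ {\rm Re}\,\vartheta\;{\rm Im}\,\vartheta<0,\ \ell<|{\rm Im}\,\vartheta|<2\ell\}.
\]
Let $\bar\alpha(\vartheta)=\zeta({\rm Im}\,\vartheta/\ell)$ and $\bar\beta=\gamma\beta_0$, where
$\gamma>0$, and $\beta_0\in C_b^\infty$ is positive on $O$ and zero elsewhere. Consider the path
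$(e^{is}\vartheta,\,|s|\le\pi)$, where $|{\rm Im}\,\vartheta|>2\ell$. Followed forwards from
$s=0$, it enters $O$ before the modulus of its imaginary part falls to $\ell$. Followed
backwards, it enters the strip $\{|{\rm Im}|<\ell/2\}$ before meeting the closure of $O$. Both
properties persist under small uniform perturbations of the path. So, if $\nu$ is sufficiently
large, the path $\Theta(s/\nu)=e^{is}\tilde\Theta(s/\nu)$ has them with probability greater than
$1-\eta$. On this event, with $t=\pi/\nu$, the second part of (A3) holds with $\theta=0$.
Furthermore, $\int_J\beta_0(\Theta)^2ds>0$, where $J\subset[-t,t]$ is the largest interval about
0 on which $|{\rm Im}\,\Theta|\ge\ell$. A sufficiently large $\gamma$ completes the construction.
\end{proof}

\subsection{Embedding the Observations in the Target} \label{se:embed}

Fix $m$, $\Omega$, $t$ and $h$, and let $\omega\ge 1$ be a large parameter. We transmit all the
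components, $h_j$, of $h$ through one scalar coordinate, $y$, of the target, by multiplying them
by rapidly varying functions $F_j^\prime(\omega y)$. This is done in one of two ways.
\begin{enumerate}
\item[(a)] The target variable is $x_1=\vartheta\in\R^m$, and $y$ is its first coordinate. We set
  $\Ubar(x)=|\vartheta|^2+|x_2|^2$ and $F_j(u)=\sqrt{2}\,j^{-1}\sin ju$.
\item[(b)] The target variable is $x_1=(\vartheta,y)\in\R^{m+1}$. We set
  $\Ubar(x)=|\vartheta|^2+\omega^2y^2+|x_2|^2$. The $F_j$ are smooth, even, compactly supported
  functions, whose derivatives are orthonormal with respect to the distribution $N(0,\half)$.
\end{enumerate}
Let $c(x)\in\R^n$ be equal to $\Omega\vartheta$ in the $\vartheta$ coordinates, and zero in the
others. Define
\begin{eqnarray}
\Pi(x) & = & -\frac{2}{\omega}\sum_j h_j(\vartheta,x_2)F_j(\omega y), \qquad U=\Ubar+\Pi,
             \nonumber \\
             [-1.5ex] \label{eq:embed} \\ [-1.5ex]
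\fbar  & = & -\half\nabla\Ubar+c, \qquad f=-\half\nabla U+e^{\Pi}c. \nonumber
\end{eqnarray}
The drift $f$ is smooth and of linear growth. Since ${\rm div}(e^{-\Ubar}c)=0$, $e^{-U}$
satisfies the stationary Fokker-Planck equation for $f$. There is thus a process satisfying (A2)
with drift $f$, and density proportional to $e^{-U}$. We denote its law by $P^\omega$, and its
total transfer entropy by $\Tinf(\omega)$. It is a gradient diffusion if $\Omega=0$.

\begin{proposition} \label{pr:embed}
In both cases, $\liminf_{\omega\rightarrow\infty}\Tinf(\omega)\ge T(h)$. In case (a),
$\limsup_{\omega\rightarrow\infty}\Lambda\le C_0(1+\sup|h|)$, where $C_0$ depends only on $n$ and
$\Omega$.
\end{proposition}

\begin{proof}
Let $Q^\omega$ be the law of the stationary Gaussian diffusion with drift $\fbar$. We write
$\Theta$ and $y(\cdot)$ for the $\vartheta$ and $y$ coordinates of $X$. Under $Q^\omega$, $X_1$
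and $X_2$ are independent, and $(\Theta,X_2)$ has the law of the pair $(\Theta,S)$ of section
\ref{se:filter}. The ratio of the stationary densities of $P^\omega$ and $Q^\omega$ tends
uniformly to 1, and
\begin{equation}
f(x)-\fbar(x) = e_y\sum_j h_j(\vartheta,x_2)F_j^\prime(\omega y)
  +O\big(\omega^{-1}(1+|\vartheta|)\big), \label{eq:fdiff}
\end{equation}
where $e_y$ is the unit vector in the $y$ direction. It follows that
$\E_{P^\omega}|f-\fbar|^2\rightarrow\E|h(\Theta,S)|^2$, by the Riemann-Lebesgue lemma in case
(a), and by orthonormality in case (b). This proves the statement about $\Lambda$.

For any random variable $A$, let $\cd^\omega(A)$ be the divergence between its laws under
$P^\omega$ and $Q^\omega$. According to (D2),
\begin{equation}
\cd^\omega(X(-t,u)) \rightarrow \half(t+u)\,\E|h(\Theta,S)|^2 \quad\text{for }u\in\{0,t\}.
  \label{eq:Dtotal}
\end{equation}

We next identify a weak limit. Let $G$ be any of the functions $F_j^\prime$ and
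$F_j^\prime F_k^\prime-\delta_{jk}$, and let $g$ be bounded and continuous. We claim that
\begin{equation}
\sup_{|s|\le t}\Big|\int_{-t}^s g(\Theta(r),X_2(r))\,G(\omega y(r))\,dr\Big| \rightarrow 0
  \label{eq:average}
\end{equation}
in probability, under both $Q^\omega$ and $P^\omega$. Consider first $Q^\omega$, with $g=1$. In
case (a), $G$ is a trigonometric polynomial with no constant term, and so is the second
derivative of another, $\tilde{G}$; the claim follows from It\^{o}'s rule applied to
$\omega^{-2}\tilde{G}(\omega y)$. In case (b), $\omega y(\cdot/\omega^2)$ is an
Ornstein-Uhlenbeck process whose law does not depend on $\omega$, and $G$ has mean zero under its
stationary distribution, $N(0,\half)$; the claim follows from the ergodic theorem. For general
$g$, we approximate the continuous process $g(\Theta,X_2)$, whose law does not depend on
$\omega$, by step functions. Finally, since the divergences in (\ref{eq:Dtotal}) are bounded,
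events whose $Q^\omega$ probabilities tend to zero have $P^\omega$ probabilities that tend to
zero. This establishes (\ref{eq:average}).

Let
\[
Y_j^\omega(s) = \int_{-t}^s F_j^\prime(\omega y(r))\,
  \big\langle e_y,\,dX(r)-\fbar(X(r))\,dr\big\rangle.
\]
This is a functional of $X_1(-t,s)$ alone, and is the same functional under the two laws, which
are equivalent on $[-t,t]$. Under $P^\omega$, (\ref{eq:fdiff}) and (\ref{eq:average}) show that
\[
Y_j^\omega(s) = \int_{-t}^s h_j(\Theta,X_2)\,dr+B_j^\omega(s)+o(1), \quad\text{where }
B_j^\omega(s) = \int_{-t}^s F_j^\prime(\omega y)\langle e_y,dW\rangle.
\]
They also show that $(\Theta,X_2)$ satisfies the linear integral equation of $(\Theta,S)$, driven
by the $(\vartheta,x_2)$ coordinates of $W$, up to an additive error $o(1)$. (These errors tend
to zero in probability, uniformly on $[-t,t]$.) By (\ref{eq:average}), the quadratic covariation
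of the martingale comprising $B^\omega$ and those coordinates of $W$ converges to that of a
standard Brownian motion. By the martingale central limit theorem (section 7.1 of \cite{etku1}),
this martingale converges in law to a standard Brownian motion, jointly with, and independently
of, $(\Theta,X_2)(-t)$. So, under $P^\omega$, $(\Theta,Y^\omega,X_2)$ converges in law to the
triple $(\Theta,Y,S)$ of (\ref{eq:hobs}). We denote the law of the latter by $P^\infty$. In the
same way, its law under $Q^\omega$ converges to the law, $Q^\infty$, of $(\Theta,B,S)$. We define
$\cd^\infty$ in terms of $P^\infty$ and $Q^\infty$.

Conditional mutual information is not, in general, semicontinuous under weak convergence. We
overcome this by means of (\ref{eq:Dtotal}). Let $u\in\{0,t\}$, let $E$ be $\{-t\}$ or
$\{-t,0\}$, and let $A_{u,E}=(X_1(-t,u),X_2|_E)$. Let $\kappa_E$ be the conditional law of
$S(-t,u)$ given $S|_E$; this is a weakly continuous Gaussian kernel. The chain rule for
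divergence gives
\begin{equation}
\cd^\omega(X(-t,u)) = \cd^\omega(A_{u,E})
  +\cd\big(P^\omega_{X(-t,u)}\,\big|\,P^\omega_{A_{u,E}}\otimes\kappa_E\big). \label{eq:Dsplit}
\end{equation}
The same identity holds for $\omega=\infty$, if $X_1$ is read as $(\Theta,Y)$, and $X_2$ as $S$.
For finite $\omega$, neither term on the right-hand side increases when $X_1$ is replaced by its
functional $(\Theta,Y^\omega)$. By (D3), the lower limit of each term is therefore at least its
value at $\omega=\infty$. But (\ref{eq:Dtotal}) states that their sum converges to its finite
value at $\omega=\infty$. Hence each term converges:
\begin{equation}
\cd^\omega(A_{u,E}) \rightarrow \cd^\infty(A_{u,E}). \label{eq:Dconv}
\end{equation}

Let $A=(X_1(-t,0),X_2(-t))$, $A_1=X_1(0,t)$ and $A_2=X_2(0)$. Under $Q^\omega$, $A_1$ and $A_2$
are independent given $A$. So, under $P^\omega$, for any $\omega\le\infty$,
\[
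I(A_2;A_1\cond A)
  = \cd^\omega(A,A_1,A_2)+\cd^\omega(A)-\cd^\omega(A,A_1)-\cd^\omega(A,A_2).
\]
All four terms are covered by (\ref{eq:Dconv}), and so $I(A_2;A_1\cond A)$ converges to
\[
I\big(S(0);(\Theta,Y)(0,t)\,\big|\,(\Theta,Y)(-t,0),S(-t)\big),
\]
which is at least $T(h)$ by the chain rule. Finally,
\begin{eqnarray*}
\Tinf(\omega)
  & \ge & I(A_2;A_1\cond X_1(-\infty,0)) \\
  & =   & I((A_2,X_2(-t));A_1\cond X_1(-\infty,0)) \\
  & \ge & I(A_2;A_1\cond X_1(-\infty,0),X_2(-t)) \;=\; I(A_2;A_1\cond A),
\end{eqnarray*}
where the two equalities are consequences of the Markov property at times $0$ and $-t$.
\end{proof}

\subsection{Lower Bounds} \label{se:lower}

For fixed $n_1$ and $n_2$, let $T^*(\lambda)$ be the supremum of $\Tinf$ over all processes
satisfying (A2) with $\Lambda\le\lambda$. Let $T^*_{\rm db}(\lambda)$ be the supremum over those
that also satisfy detailed balance.

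\begin{proposition} \label{pr:main}
For any $n_2\ge 1$,
\[
\lim_{\lambda\rightarrow\infty}\frac{T^*_{\rm db}(\lambda)}{\log\lambda}=\frac{n_2}{2}
  \quad\text{if }n_1\ge 1, \qquad\text{and}\qquad
\lim_{\lambda\rightarrow\infty}\frac{T^*(\lambda)}{\log\lambda}=n_2
  \quad\text{if }n_1\ge 2.
\]
For any $\epsilon>0$, these limits are unchanged if we admit only processes for which $f$ is
smooth, the drift of the source is everywhere within $\epsilon$ of $-x_2$, and the stationary
density is everywhere within a factor $1\pm\epsilon$ of that of $N(0,\half I_n)$.
\end{proposition}

\begin{proof}
The upper bounds follow from Proposition \ref{pr:upper}. For the lower bounds, fix $\eta$, and
take $t$, $\Omega$ and $h_N$ from case (i) of Proposition \ref{pr:clock} for $T^*_{\rm db}$, and
from case (ii) for $T^*$. For each $N$, apply construction (a) with a sufficiently large
$\omega$. By Proposition \ref{pr:embed}, this yields a process for which
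\[
\Tinf \ge T(h_N)-1 \quad\text{and}\quad \Lambda \le CN\log^2N,
\]
where $C$ does not depend on $N$. It is a gradient diffusion in case (i). Since $\Pi$ and its
$x_2$-derivatives are uniformly $O(1/\omega)$, it also has the additional properties stated. We
adjoin to the target $n_1-m$ independent Ornstein-Uhlenbeck coordinates of variance $\half$,
which changes only the value of $C$. Given $\lambda$, let $N$ be the largest integer for which
$CN\log^2N\le\lambda$. Then $\log N/\log\lambda\rightarrow 1$, and so the two lower limits are at
least $(1-\eta)(\half-\eta)n_2$ and $(1-\eta)n_2$. We now let $\eta\downarrow 0$.
\end{proof}

The potentials in construction (a) oscillate rapidly, and one might hope to recover a bound
depending only on dimension by insisting on convexity. Construction (b) rules this out.

\begin{proposition} \label{pr:convex}
Let $n_1=2$ and $n_2=1$. For any $0<\epsilon<1$ and $T_0<\infty$, there exist a
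positive-definite diagonal matrix $p$, and a smooth $U:\R^3\rightarrow\R$, such that
\[
\big|U(x)-\tfrac12 x^\prime px\big| \le \epsilon \quad\text{and}\quad
(1-\epsilon)p \le \nabla^2U(x) \le (1+\epsilon)p \quad\text{for all }x,
\]
and the stationary gradient diffusion with drift $-\half\nabla U$ has $\Tinf\ge T_0$.
\end{proposition}

\begin{proof}
By Proposition \ref{pr:clock}(i), we can choose $t$ and $h$ with $m=d=1$ and $T(h)>T_0$. We apply
construction (b), so that $\Ubar(x)=\half x^\prime px$, with $p={\rm diag}(2,2\omega^2,2)$ in the
coordinates $(\vartheta,y,x_2)$. A second derivative of $\Pi$ that involves $k$ differentiations
with respect to $y$ is uniformly $O(\omega^{k-1})$. So both $\Pi$ and
$p^{-1/2}(\nabla^2\Pi)p^{-1/2}$ are uniformly $O(1/\omega)$. In view of Proposition
\ref{pr:embed}, any sufficiently large $\omega$ has the required properties.
\end{proof}

The Gaussian diffusion with potential $\half x^\prime px$ has independent coordinates, and so
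transfers no information at all.

\begin{remark}
Two cases are not settled by these arguments. We have not shown (\ref{eq:gaussbnd}) to be sharp
when $\rho>0$ and $n_1<n_2$. When $n_1=1$, Propositions \ref{pr:upper} and \ref{pr:main} show
only that the limit points of $T^*(\lambda)/\log\lambda$ lie between $n_2/2$ and $n_2$, since the
rotating clock of Proposition \ref{pr:clock}(ii) needs two dimensions.
\end{remark}

\begin{thebibliography}{10}

\bibitem{bwss1}
  L.~Barnett, B.~Wahl, N.~Spychala and A.K.~Seth, Granger causality maps for Langevin systems,
  arXiv:2512.16632 (2025).
\bibitem{crst1}
  R.~Chetrite, M.L.~Rosinberg, T.~Sagawa and G.~Tarjus, Information thermodynamics for
  interacting stochastic systems without bipartite structure, arXiv:1905.06216 (2019).
\bibitem{coed1}
  J.N.~Cooper and C.D.~Edgar, A development of continuous-time transfer entropy,
  arXiv:1905.06406 (2019).
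\bibitem{cejm1}
  J.P.~Crutchfield, C.J.~Ellison, R.G.~James and J.R.~Mahoney, Synchronization and control in
  intrinsic and designed computation: an information-theoretic analysis of competing models of
  stochastic computation, \textit{Chaos} \textbf{20} (2010) 037105.
\bibitem{dbhl1}
  V.~Del Tatto, D.~Banerjee, A.~Hassanali and A.~Laio, Towards a robust approach to infer
  causality in molecular systems satisfying detailed balance, arXiv:2502.19384 (2025).
\bibitem{duel1}
  P.~Dupuis and R.S.~Ellis, \textit{A Weak Convergence Approach to the Theory of Large
  Deviations} (Wiley, 1997).
\bibitem{etku1}
  S.N.~Ethier and T.G.~Kurtz, \textit{Markov Processes: Characterization and Convergence}
  (Wiley, 1986).
\bibitem{frpo1}
  D.C.~Fraser and J.E.~Potter, The optimum linear smoother as a combination of two optimum linear
  filters, \textit{IEEE Trans.~Automatic Control} \textbf{14} (1969) 387--390.
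\bibitem{gall1}
  R.G.~Gallager, \textit{Information Theory and Reliable Communication} (Wiley, 1968).
\bibitem{gelb1}
  A.~Gelb (ed.), \textit{Applied Optimal Estimation} (MIT Press, 1974).
\bibitem{gusv1}
  D.~Guo, S.~Shamai and S.~Verd\'{u}, Mutual information and minimum mean-square error in
  Gaussian channels, \textit{IEEE Trans.~Inform.~Theory} \textbf{51} (2005) 1261--1282.
\bibitem{lish1}
  R.S.~Liptser and A.N.~Shiryaev, \textit{Statistics of Random Processes I: General Theory}
  (Springer, 2001).
\bibitem{mayn1}
  D.Q.~Mayne, A solution of the smoothing problem for linear dynamic systems,
  \textit{Automatica} \textbf{4} (1966) 73--92.
\bibitem{newt1}
  N.J.~Newton, Transfer entropy and directed information in Gaussian diffusion processes,
  arXiv:1604.01969 (2016).
\bibitem{pins1}
  M.S.~Pinsker, \textit{Information and Information Stability of Random Variables and Processes}
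  (Holden-Day, 1964).
\bibitem{schr1}
  T.~Schreiber, Measuring information transfer, \textit{Phys.~Rev.~Lett.} \textbf{85} (2000)
  461--464.
\bibitem{sppl1}
  R.E.~Spinney, M.~Prokopenko and J.T.~Lizier, Transfer entropy in continuous time, with
  applications to jump and neural spiking processes, \textit{Phys.~Rev.~E} \textbf{95} (2017)
  032319.
\bibitem{vwcs1}
  K.~Venkat, T.~Weissman, Y.~Carmon and S.~Shamai, Information, estimation, and lookahead in the
  Gaussian channel, arXiv:1302.2167 (2013).
\end{thebibliography}
\end{document}
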